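\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bth}{\boldsymbol\theta}

\begin{document}

\title{The Step Size Limit of Diffusion Adaptation with Reused Gaussian Data on Homogeneous Networks of Critical Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion $l_0$-LMS reconstructs a sparse signal over a network whose nodes cycle through stored rows of the measurement matrix. Its speed depends on the largest stable step size, which is usually computed as if every row were fresh. We determine this limit, to leading order, for reused data. We consider $M\times N$ Gaussian matrices with $M/N$ bounded away from $0$ and $1$, equal and long periods, and symmetric homogeneous networks without gradient exchange. The period is even or the combination matrix is positive semidefinite. The network may have bounded degree, and it may reach the critical size at which a constant fraction of the linear speedup is lost. This size is of order $\sqrt N$ for an expander and $N^{1/3}$ for a ring. The limit is given by one scalar equation in the eigenvalues of the combination matrix. We prove stability below it and find the rate of divergence on an interval above it. For fast mixing networks the equation reduces to a hyperbolic tangent law. This law shows that, at the critical size, the independence assumption overestimates the limit even though the period tends to infinity, by a factor whose supremum is $5/4$.
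\end{abstract}

\section{Introduction}

Compressive sensing (CS) recovers a sparse vector $\boldsymbol x\in\mathbb R^N$ from $M<N$ measurements $\by=\Theta\boldsymbol x+\boldsymbol v$ \cite{Donoho}. When $\Theta$ is too large for one machine, its rows can be spread over a network of $P$ nodes. He, Wang, Wang and Chen \cite{He} proposed the diffusion $l_0$-LMS (D$l_0$-LMS) algorithm for this setting, building on $l_0$-LMS \cite{Jin} and diffusion adaptation \cite{Lopes,Lorenzo}. Each node cycles through its own $L=M/P$ rows, uses one row per iteration, and averages its estimate with those of its neighbours.

The network is faster than a single filter because it tolerates a larger step size. The central quantity is therefore the step size limit $\mu_{\max}$, for which \cite{He} gives two criteria. The first respects the reuse of data, but requires the eigenvalues of a data-dependent $NP\times NP$ matrix. The second is explicit and allows a speedup of up to $P$, but assumes that each row is independent of the current estimates. The simulations in \cite{He} fall well below the second criterion on large networks. The gap is attributed there to short periods, and is expected to become small when $L$ is large.

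In this paper we evaluate the first criterion for Gaussian matrices and homogeneous networks, under Assumptions A1--A3 of Section III. Two effects limit the step size. A node meets the remainder of its own update when it returns to a row one period later. It is also disturbed by the random correlations between different rows, which a sparse network removes only gradually. At the critical network size both effects are of leading order, and they interact. Theorem~\ref{main} gives their combined effect. For networks that mix in much less than one period, the speedup in step size over a single filter is asymptotically
\begin{equation}\label{intro}
\frac{P}{1+2vh},\qquad\text{where}\quad vh^2+\frac h2\tanh\Big(\frac{Mh}{2N}\Big)=1 .
\end{equation}
Here $v$ is an explicit network parameter, of order $P^2/N$ for an expander of bounded degree. The independence assumption amounts to replacing the hyperbolic tangent by $1$. Long periods therefore do not justify that assumption.

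The closest earlier result is due to Vogels, Hendrikx and Jaggi \cite{Vogels}. They found the exact mean-square rate of decentralized stochastic gradient descent on regular symmetric networks when every Gaussian sample is fresh. For a single filter, dependent inputs were analyzed in \cite{Douglas}, and the critical step size for random sampling from a stored matrix was found in \cite{Paquette}. Sufficient conditions for large relaxation parameters are known for a distributed Kaczmarz method on trees \cite{Borgard}. To our knowledge, none of the published analyses determines the limit for cyclically reused data on a growing network.

Our problem also differs from the usual ones on the spectral radius of a random matrix. The results of \cite{BCG,HL} concern independent entries with vanishing variances, and for general variance profiles \cite{HL} gives an upper bound only. Our matrix has dependent entries, some with variance of order one, and we need bounds in both directions. We adapt several known ideas: the coherent potential approximation \cite{Soven}, sums over self-avoiding walks \cite{Massoulie}, diagram counting \cite{FS}, the control of high orders by second moments \cite{BCG}, and anticoncentration through the roots of a polynomial \cite{Kane}. Stability follows from an approximate inverse built from self-avoiding walks. Instability follows from the three lines theorem.

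Section II describes the algorithm and defines $\mu_{\max}$. Section III states the results, and Section IV concludes. All proofs are in the appendices.

\section{Diffusion Adaptation Framework with Reused Data}

Node $k$ stores the rows $\bth_k(1)^T,\dots,\bth_k(L)^T$ of $\Theta$ and the corresponding measurements $y_k(t)$. Both are extended periodically in $t$. Let $A$ be a symmetric $P\times P$ combination matrix with nonnegative entries and unit row sums. The adapt-then-combine D$l_0$-LMS algorithm without gradient exchange \cite[Remark 3]{He} is
\begin{equation}\label{alg}
\left\{\begin{aligned}
\boldsymbol\psi_k(t+1)&=\bw_k(t)+\mu\big(y_k(t)-\bth_k(t)^T\bw_k(t)\big)\bth_k(t)+\mu\xi\,\bz_\delta(\bw_k(t)),\\
\bw_k(t+1)&=\textstyle\sum_l A_{kl}\,\boldsymbol\psi_l(t+1).
\end{aligned}\right.
\end{equation}
The zero attractor acts entrywise by $z_\delta(w)=-\operatorname{sgn}(w)(\delta-\delta^2|w|)^+$. Over one period, the linear part of \eqref{alg} multiplies the stacked estimates by
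\[
\Gamma=\Gamma_L\cdots\Gamma_1,\qquad
\Gamma_t=(A\otimes I_N)\big(I-\mu\diag\{\bth_k(t)\bth_k(t)^T\}_{k=1}^P\big).
\]
List the eigenvalues $\lambda_1,\lambda_2,\dots$ of $\Gamma$ by decreasing modulus. If $\Theta$ has full row rank, $\Gamma$ fixes the $(N-M)$-dimensional space $\mathbf 1\otimes\ker\Theta$. Following \cite[Proposition 1]{He}, we call $\mu$ \emph{stable} if $|\lambda_{N-M+1}|<1$. We define
\[
\mu_{\max}=\sup\{\mu:\ \text{every step size in }(0,\mu]\text{ is stable}\}.
\]

\textbf{Remark 1}: The combine-then-adapt algorithm permutes the factors of $\Gamma$ cyclically. It has the same eigenvalues and the same $\mu_{\max}$.

\section{Convergence Analysis}

We first reduce the eigenvalue problem to an $M\times M$ matrix. We then give the step size limit, compare it with the independence theory, and relate it to the speed of reconstruction.

\subsection{Reduction of the recursion}

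Put $\alpha=M/N$ and write $\mu=\alpha P\omega$. Index the rows by $i=(k,t)$, and let $\bu_i=\sqrt\alpha\,\bth_k(t)$ and $G_{ij}=\bu_i^T\bu_j$. For $i=(k,t)$ and $j=(l,t')$, the \emph{lag} $d(i,j)$ is the element of $\{1,\dots,L\}$ congruent to $t-t'$ modulo $L$. Let $Y$ be the Kronecker product of $A$ with the cyclic shift $t\mapsto t+1$. When $e^\zeta$ is not an eigenvalue of $A^L$, define
\begin{equation}\label{K}
K(\zeta)=P\,Y(e^{\zeta/L}I-Y)^{-1},\qquad X(\zeta)=I+\omega\,G\circ K(\zeta),
\end{equation}
where $\circ$ is the entrywise product. With $d=d(i,j)$ we have
\begin{equation}\label{Kij}
K_{ij}(\zeta)=Pe^{-d\zeta/L}\big[A^d(I-e^{-\zeta}A^L)^{-1}\big]_{kl}.
\end{equation}
Let $\kappa_1=1,\kappa_2,\dots,\kappa_P$ be the eigenvalues of $A$.

\begin{proposition}\label{det}
Suppose that $\Theta$ has full row rank, $\omega>0$, and $|\kappa_m|<1$ for $m\ge2$. Then $1$ is an eigenvalue of $\Gamma$ of algebraic multiplicity exactly $N-M$. If $\re\zeta\ge0$ and $e^\zeta\ne1$, then $e^\zeta$ is an eigenvalue of $\Gamma$ if and only if $X(\zeta)$ is singular.
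\end{proposition}
\begin{proof}Given in Appendix A.\end{proof}

\subsection{Step size limit for Gaussian measurement matrices}

Let $N\to\infty$, with $M$, $P$, $L$ and $A$ depending on $N$. We fix $c_0\in(0,1/2)$ and assume the following.

\noindent\textbf{A1}. The entries of $\Theta$ are independent $\mathcal N(0,1/M)$ variables. Moreover $c_0\le\alpha\le1-c_0$, $M=PL$ and $L\ge N^{c_0}$.

\noindent\textbf{A2}. The network is homogeneous, meaning that every power of $A$ has a constant diagonal. Either $L$ is even or $A$ is positive semidefinite.

\noindent\textbf{A3}. We have $|\kappa_m|<1$ for $m\ge2$, and
\[
T:=\sum_{m\ge2}\frac{\kappa_m^2}{1-\kappa_m^2}\le\frac L{c_0}.
\]

Every vertex-transitive weighted graph is homogeneous. Assumption A3 says that $PT=O(N)$, and we call the network size \emph{critical} when $PT$ is of order $N$. With uniform weights on closed neighbourhoods, $T$ is of order $P$ for an expander of bounded degree, $P\log P$ for a square torus, and $P^2$ for a ring.

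Put $a_m=-L\log|\kappa_m|$, so that $\kappa_m^L=e^{-a_m}$ by A2. Put $\sigma(x)=\frac L2(e^{2x/L}-1)$. For $s>0$ define
\begin{equation}\label{PhiPsi}
\Phi(s)=\sum_{m}\frac1{1+e^{a_m+s}},\qquad
\Psi(s)=\sum_{m}\frac{\tanh((a_m+s)/2)}{2\sigma(a_m+s)},
\end{equation}
where terms with $\kappa_m=0$ are zero, and
\begin{equation}\label{curves}
\bar g(s)=\sqrt{\frac{\alpha}{\Psi(s)}},\qquad \nu(s)=s-\bar g(s),\qquad
\bar\omega(s)=\frac1{\Phi(s)+\sqrt{\alpha\Psi(s)}}.
\end{equation}

\begin{theorem}\label{main}
Assume A1--A3. For large $N$, the equation $s^2\Psi(s)=\alpha$ has a unique root $s_*$ in $(0,3)$.

(a) The ratio $\mu_{\max}/\mu_*$ tends to $1$ in probability, where
\[
\mu_*=\frac{PM}{N}\cdot\frac1{\Phi(s_*)+\alpha/s_*}.
\]

(b) Let $s=s_N$ be deterministic, with $s-s_*$ in a fixed compact subset of $(0,\infty)$, and let $\mu=\alpha P\bar\omega(s)$. Then $\nu(s)$ is bounded below by a positive constant, and $\log|\lambda_1|-\nu(s)\to0$ in probability.
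\end{theorem}
\begin{proof}Given in Appendix E.\end{proof}

The proof rests on the following estimates. Throughout, $s_0\ge3$ is an arbitrary fixed constant and $N$ is large. Positive constants $c,C$ depend only on $c_0$ and $s_0$. ``With high probability'' means with probability tending to one. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We set
\[
n_0=\big\lceil\exp\big((\log N)^{1/4}\big)\big\rceil,\qquad \tau_0=n_0^{-1/2}.
\]

\begin{proposition}\label{res}
Assume A1--A3.

(a) With high probability, the following holds simultaneously for all
\begin{equation}\label{range}
s\in[s_*,s_0],\quad \tau\in[\tau_0,\tfrac12],\quad 0<\omega\le(1-\tau)\bar\omega(s),\quad \re\zeta=\nu(s),\quad e^\zeta\ne1 .
\end{equation}
The matrix $X(\zeta)$ is invertible, and $\|X(\zeta)^{-1}\|_F\le C\tau^{-4}\sqrt{M\log N}$.

(b) Let $s\in[s_*,s_0]$ be deterministic, $\omega=(1-\tau_0)\bar\omega(s)$ and $\zeta=\nu(s)+\mathrm i\pi$. With high probability, $\|X(\zeta)^{-1}\|_F^2\ge cM/\tau_0$.
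\end{proposition}
\begin{proof}Given in Appendix D, using the lemmas of Appendices B and C.\end{proof}

\subsection{Effect of data reuse on fast mixing networks}

Under the independence assumption, the mean-square limit $\mu_{\rm ind}$ of a homogeneous network is the smallest positive root of
\begin{equation}\label{ind}
\frac{(N+1)\mu^2}{PM^2}\sum_m\frac{\kappa_m^2}{1-(1-\mu/M)^2\kappa_m^2}=1 .
\end{equation}
This is the rate equation of \cite{Vogels} at rate zero, and the closed form of the second criterion of \cite{He} in our setting.

\begin{corollary}\label{tanh}
Assume A1--A3. Suppose that $M/N$ converges to a limit, again denoted by $\alpha$, that $PT/N\to v$, and that $L\min_{m\ge2}(1-|\kappa_m|)\to\infty$. Let $h>0$ solve $vh^2+\frac h2\tanh\frac{\alpha h}2=1$. Then, in probability,
\[
\frac{\mu_{\max}}{2PM/N}\longrightarrow\frac1{1+2vh}.
\]
The limit of $\mu_{\max}/\mu_{\rm ind}$ is $1$ if $v=0$, and lies strictly between $4/5$ and $1$ if $v>0$. The constant $4/5$ is best possible.
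\end{corollary}
\begin{proof}Given in Appendix F.\end{proof}

A single filter has $\mu_{\max}\sim2M/N$, so the corollary gives \eqref{intro}. For example, take $\alpha=0.2$ and $v=1/4$. The independence theory predicts a speedup of $0.62P$, while the true value is $0.52P$.

\textbf{Remark 2}: On an expander of bounded degree and critical size, the period is of order $\sqrt N$ and the mixing time is $O(\log N)$. Every update has spread over the whole network long before its row is used again. The independence theory nevertheless fails at leading order.

\subsection{Effect of regularization and the speed of reconstruction}

The learning curves in \cite{He} nearly coincide after time is rescaled by the step size. A standard averaging argument explains this for weak regularization. Let $\Pi$ be the orthogonal projector onto $\ker\Theta$, let $\Theta^\dagger$ be the pseudoinverse, and let
\[
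J(\bw)=\sum_{n=1}^N\int_0^{|w_n|}(\delta-\delta^2x)^+\,dx .
\]

\begin{proposition}\label{flow}
Fix $\Theta$ of full row rank, $\by$, $A$ and a stable $\mu$, and start \eqref{alg} from zero. For every $t>0$ and every $k$, $\bw_k(\lfloor t/(\mu\xi)\rfloor)\to\bw^\circ(t)$ as $\xi\to0$. Here $\bw^\circ$ is the unique solution of $\dot\bw^\circ\in-\Pi\,\partial J(\bw^\circ)$ with $\bw^\circ(0)=\Theta^\dagger\by$.
\end{proposition}
\begin{proof}Given in Appendix F.\end{proof}

The path $\bw^\circ$ depends neither on the network nor on $\mu$. For a common small $\xi$, all stable configurations thus follow the same path, at a speed proportional to $\mu$. In this sense Theorem~\ref{main} gives the speedup in reconstruction that is available below $\mu_{\max}$.

\section{Conclusion}

Under A1--A3, the step size limit of D$l_0$-LMS with reused data is determined by one scalar equation in the spectrum of the network. At the critical size, reuse lowers the limit of a fast mixing network by up to one fifth, even for long periods. Our analysis does not cover gradient exchange, irregular networks, or networks with $PT/N\to\infty$. It also says nothing about step sizes beyond the range of Theorem~\ref{main}(b).

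\appendices

\section{Proof of Proposition \ref{det}}

Let $U$ be the $MN\times M$ block diagonal matrix with blocks $\bu_i$. An $M\times M$ matrix acts on $\mathbb C^{MN}$ through its Kronecker product with $I_N$, so that $U^TKU=G\circ K$. The matrix $Y(I-\omega PUU^T)$ is block cyclic with blocks $\Gamma_t$. Hence
\begin{align*}
\det(I-e^{-\zeta}\Gamma)&=\det\big(I-e^{-\zeta/L}Y(I-\omega PUU^T)\big)\\
&=\det(I-e^{-\zeta}A^L)^N\det(I+\omega KUU^T)
=\det(I-e^{-\zeta}A^L)^N\det X(\zeta).
\end{align*}
This proves the second claim. By \eqref{Kij}, $(1-e^{-\zeta})X(\zeta)\to\omega G$ as $\zeta\to0$, and $G$ is invertible. So the right side vanishes to order exactly $N-M$ at $\zeta=0$. \qed

\section{The Self-Consistent Equation}

Since $T=\sum_{m\ge2}\sum_{n\ge1}\kappa_m^{2n}$, Assumption A3 gives
\begin{equation}\label{gap}
a_m\ge c_0/4\quad(m\ge2),\qquad \sum_m|\kappa_m|^d\le1+3T/d\quad(d\ge2).
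\end{equation}
In particular $\sum_me^{-a_m}\le C$. Also $\sum_{m\ge2}1/(2\sigma(a_m))=T/L$. The terms with $m=1$ give lower bounds, so $\Phi$, $-\Phi'$ and $\Psi$ lie between $c$ and $C$ on $(0,s_0]$. They extend continuously to $0$.

\begin{lemma}\label{scalar}
The function $\Psi$ is decreasing, and $s_*$ exists and is unique. For $s\in[s_*,s_0]$, the numbers $\bar g(s)$, $\bar\omega(s)$, $\nu'(s)$ and $\bar\omega'(s)$ lie between $c$ and $C$. Moreover, with $\nu=\nu(s)$,
\begin{equation}\label{mono}
\Phi(\nu+t)+t\Psi(\nu+t)\le 1/\bar\omega(s)+C/L\qquad(0\le t\le\bar g(s)).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(x)=\tanh(x/2)/(2\sigma(x))$. Then
\[
\frac{\phi'}{\phi}=\frac1{\sinh x}-\frac1\sigma-\frac2L .
\]
We have $\sigma\ge x$ and $1/\sigma+1/L=L^{-1}\coth(x/L)\ge1/x$. Therefore $-1/s-2/L\le\Psi'/\Psi<0$, that is, $0<\bar g'/\bar g\le1/(2s)+1/L$. So $\bar g(s)/s$ decreases strictly on $(0,s_0]$, starting from $+\infty$. As $9\phi(3)>1$ for large $L$, it equals $1$ at a unique point $s_*\in(c,3)$. For $s\ge s_*$ we have $\bar g\le s$, which gives $1/3\le\nu'\le1$. The bounds on $\bar\omega$ and $\bar\omega'$ follow from $1/\bar\omega=\Phi+\alpha/\bar g$.

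The left side of \eqref{mono} equals $1/\bar\omega(s)$ at $t=\bar g(s)$. With $x=a_m+\nu+t$, the derivative in $t$ of its $m$th term is
\[
\phi(x)\Big[\Big(1-\frac t{\sigma(x)}\Big)\Big(1-\frac{\sigma(x)}{\sinh x}\Big)-\frac{2t}L\Big].
\]
Here $0\le t\le\sigma(x)$, and $\sigma(x)\le xe^{2x/L}\le(1+C/L)\sinh x$. The derivative of the sum is thus at least $-C\Psi/L$, and \eqref{mono} follows.
\end{proof}

By A2, every function $f$ of $A$ has diagonal entries $P^{-1}\sum_mf(\kappa_m)$. So $K(\zeta)$ has the constant diagonal
\[
b(\zeta)=\sum_m\frac1{e^{a_m+\zeta}-1}.
\]
With $x_m=a_m+\re\zeta$, we also get, for each row $i$ and lag $d$,
\begin{equation}\label{lag}
\sum_{j:\,d(i,j)=d}|K_{ij}(\zeta)|^2=P\sum_m\frac{e^{-2dx_m/L}}{|1-e^{-a_m-\zeta}|^2}.
\end{equation}
The same formula holds for columns. For $\re\zeta>0$ put $p_m=(1-e^{-2x_m})/|1-e^{-a_m-\zeta}|^2$. Then
\begin{equation}\label{poisson}
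p_m\ge\tanh\frac{x_m}2,\qquad \re b(\zeta)=\sum_m\frac{p_m-1}2\ge-\Phi(\re\zeta),\qquad
\frac1N\sum_j|K_{ij}(\zeta)|^2=\alpha\sum_m\frac{p_m}{2\sigma(x_m)}.
\end{equation}

The next lemma is our form of the coherent potential approximation \cite{Soven}.

\begin{lemma}\label{cpa}
Assume \eqref{range}. There exist a deterministic $g$ with $0<\re g\le\bar g(s)$, a scalar multiple $H$ of $K(\zeta+g)-b(\zeta+g)I$, and a scalar $\psi$ with $|\psi|\le C/\tau$, such that
\[
\beta:=\frac1N\sum_j|H_{ij}|^2\le1-c\tau
\]
and $\hat H=H(I-H/N)^{-1}$ satisfies
\begin{equation}\label{match}
\|\psi X(\zeta)-I-G\circ\hat H\|\le Cn_0\big(\max_i|G_{ii}-1|+1/N\big).
\end{equation}
If $\omega=(1-\tau)\bar\omega(s)$ and $\zeta=\nu(s)+\mathrm i\pi$, we can also ensure $\beta\ge1-C\tau$ and $|\psi|\ge c$.
\end{lemma}

\begin{proof}
Write $\nu=\nu(s)$, $r=e^{-g/L}$, $h=\frac L\alpha(e^{g/L}-1)$ and $b=b(\zeta+g)$. We solve $1-hb=rh/\omega$, or equivalently
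\begin{equation}\label{fix}
\frac\alpha g=\frac1\omega+b(\zeta+g)+\epsilon(g),\qquad \epsilon(g)=\frac{r-1}\omega+\frac\alpha g-\frac1h .
\end{equation}
Consider the closed disc $\mathcal D=\{0\}\cup\{g:\re(\alpha/g)\ge\tau/(2\omega)\}$. On $\mathcal D$ we have $|g|\le2\omega/\tau$, and $\epsilon$ extends continuously with $|\epsilon|\le C/(\tau L)$. Note that $\tau^2L\to\infty$ and $1/\omega-1/\bar\omega(s)\ge\tau/\omega$.

The right side of \eqref{fix} is continuous on $\mathcal D$, because $e^\zeta\neq1$. Its real part is at least $\tau/(2\omega)$, by \eqref{poisson} and by \eqref{mono} at $t=0$. So $\alpha$ divided by the right side maps $\mathcal D$ into $\mathcal D\setminus\{0\}$. Brouwer's theorem gives a solution $g\ne0$.

Let $t=\re g>0$. Then $\alpha/t\ge\re(\alpha/g)>1/\bar\omega(s)-\Phi(\nu+t)$. The function $\alpha/t+\Phi(\nu+t)$ is decreasing and equals $1/\bar\omega(s)$ at $\bar g(s)$. Hence $t\le\bar g(s)$.

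We have $|h/\omega|\le C/\tau$, and so $|hb|\le C/\tau$. Define
\[
q=1-hb/N,\qquad H=\frac hq\big(K(\zeta+g)-bI\big),\qquad \psi=\frac{qrh}\omega .
\]
From \eqref{K},
\[
q(I-H/N)=I-hK(\zeta+g)/N=(e^{\zeta/L}I-Y)(e^{\zeta/L}I-rY)^{-1}.
\]
The inverse of this matrix is $I+rhK(\zeta)/N$, so $\hat H=qrhK(\zeta)-hbI$. Thus
\[
\psi X-I-G\circ\hat H=hb\,(G\circ I-I)-N^{-1}hb(1-hb)I,
\]
which proves \eqref{match}.

Now evaluate $x_m$ and $p_m$ at $\zeta+g$, and put $\beta_0=\frac{|g|^2}\alpha\sum_m\frac{p_m}{2\sigma(x_m)}$. By \eqref{poisson}, $|\beta-\beta_0|\le N^{-c}(1+\beta_0)$. Since $\re(\alpha/g)=\alpha t/|g|^2$ and $t\le\sigma(x_m)$, equations \eqref{fix}, \eqref{poisson} and \eqref{mono} give
\begin{align*}
(1-\beta_0)\re\frac\alpha g&=\frac1\omega+\frac12\sum_m\Big[\Big(1-\frac t{\sigma(x_m)}\Big)p_m-1\Big]+\re\epsilon\\
&\ge\frac1\omega-\Phi(\nu+t)-t\Psi(\nu+t)-|\epsilon|\ \ge\ \frac\tau{2\omega}.
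\end{align*}
So $1-\beta_0\ge\tau|g|/(2\omega)$. This suffices when $|g|\ge c_1\omega$, where $c_1$ is a small constant.

Suppose that $|g|<c_1\omega$. By \eqref{gap}, $b=(1-e^{-\zeta-g})^{-1}+O(1)$, and \eqref{fix} gives $g/(1-e^{-\zeta-g})=\alpha+O(c_1)$. The term $m=1$ of $\beta_0$ is then at most $\alpha+Cc_1$, and the other terms sum to at most $C|g|^2$. For small $c_1$ we get $\beta_0\le1-c_0/2$.

In the last case of the lemma, the fixed point map preserves $\mathcal D\cap\mathbb R$, so we may take $g$ real. Then $b=-\Phi(\nu+g)\le-\Phi(s)$, and \eqref{fix} gives $\alpha/g\le\alpha/\bar g(s)+C\tau$. Hence $g\ge(1-C\tau)\bar g(s)$ and $|\psi|\ge c$. Finally $\beta_0=g^2\Psi(\nu+g)/\alpha\ge(g/\bar g(s))^2\ge1-C\tau$.
\end{proof}

\section{Moments of Sums over Self-Avoiding Walks}

A \emph{walk} is a sequence $(i_0,\dots,i_n)$ of row indices, which we call labels. A step $(i,j)$ is \emph{long} if $d(i,j)\ge L/n_0$, and \emph{short} otherwise. The lags of a closed walk sum to a positive multiple of $L$. Therefore \emph{every closed walk with at most $n_0$ steps has a long step}. A walk is \emph{bad} if it has $\ell_0=\lceil\sqrt{\log N}\rceil$ consecutive short steps, and \emph{good} otherwise.

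In this appendix $B$ is a deterministic complex $M\times M$ matrix with the following properties.

\noindent\textbf{B1}. Its diagonal is zero, and all row and column sums of $|B_{ij}|^2$ equal $N$.

\noindent\textbf{B2}. Short steps contribute at most $\vartheta N$ to each of these sums, for a constant $\vartheta\in[1/2,1)$.

\noindent\textbf{B3}. For long steps, $|B_{ij}|\le n_0^2$.

A walk is a \emph{path} if its labels are distinct. It is a \emph{lasso} if $i_1,\dots,i_n$ are distinct and $i_0=i_m$ for some $m\ge2$. The first $m$ steps then form its \emph{loop}. Put $E_i=\bu_i\bu_i^T-I_N/N$. Let $V_n$ be the $MN\times M$ matrix whose $(i,j)$ block is the sum of the vectors
\[
B_{i_0i_1}\cdots B_{i_{n-1}i_n}\,E_{i_1}\cdots E_{i_{n-1}}\bu_{i_n}
\]
over paths with $n$ steps from $i$ to $j$. Define $\Xi_n$ in the same way from lassos, and put $W_n=U^TV_n$. The superscripts ${\rm g}$ and ${\rm b}$ restrict a sum to good or bad walks. Let $\tilde U$ be an independent copy of $U$.

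\begin{lemma}\label{mom}
Let $1\le n,n'\le n_0$. Let $Q_n$ be $U^TV_n$ or $\tilde U^TV_n$, and let $R_n$ be $U^T\Xi_n$ or $\tilde U^T\Xi_n$. Uniformly in $B$, $n$ and $n'$:

(a) $\E\|Q_n\|_F^2=M(1+O(N^{-1/3}))$;

(b) $\E\|Q_n^{\rm b}\|_F^2\le Ne^{-c\ell_0}$ and $\E\|R_n^{\rm b}\|_F^2\le e^{-c\ell_0}$;

(c) $\E\|Q_n^{\rm g}\|^4\le N^{1+o(1)}$ and $\E\|R_n^{\rm g}\|^4\le N^{-1/2+o(1)}$;

(d) $\operatorname{Var}\Tr\big(W_n^{\rm g}(W_{n'}^{\rm g})^*\big)\le N^{1+o(1)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: Wick expansion.} In (c) we use $\|Q\|^4\le\Tr(QQ^*QQ^*)$. Each quantity is then a sum over two walks, or over four good walks. A trace joins its walks end to end into a closed \emph{tour}. A position where two walks meet is a \emph{junction}. Junctions and the repeated positions $m$ of lassos are called \emph{special}. There are at most eight special positions. Each step keeps the direction of its own walk.

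Each step carries one coordinate index in $\{1,\dots,N\}$, and one Gaussian variable at each of its two ends. Wick's formula expresses the expectation as a sum over perfect matchings of the ends. Matched ends must have equal labels. The two ends at an interior position of a walk are never matched to each other, because $E_i$ is centred. Using $\tilde U$ only removes some matchings. In (d), only matchings that join the two tours remain.

The steps and the matched pairs form cycles, which we call \emph{faces}. Let $\ell_f$ be the number of steps in face $f$. Put $c_e=|B_{ij}|/\sqrt N\le1$ for a step $e=(i,j)$. After summing over coordinates, the term for one matching and one labelling has modulus
\begin{equation}\label{term}
\prod_fN^{1-\ell_f/2}\prod_ec_e .
\end{equation}

Form a multigraph $(\mathcal V,\mathcal E)$ whose edges are the steps. Its vertices are obtained by identifying positions joined by a matched pair, and also the positions $0$ and $m$ of each lasso. The graph is connected, and each face is a closed walk in it. For a nonzero term there are no self-loops, so $\ell_f\ge2$.

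\emph{Step 2: summing over labels.} We use the matroid union theorem \cite[Chapters 42 and 51]{Schrijver}. It states that the unions of two forests are the independent sets of a matroid, and that an edge set $\mathcal S$ has rank
\[
\min_{\mathcal P}\big\{2|\mathcal V|-2|\mathcal P|+\#\{\text{edges of $\mathcal S$ joining different parts}\}\big\},
\]
where $\mathcal P$ ranges over the partitions of $\mathcal V$.

For each term, take a maximal independent set of short steps and extend it to a basis $\mathcal B$ of $\mathcal E$. Let $\mathcal L$ be the set of long steps outside $\mathcal B$. Define $D\in\frac12\mathbb Z$ by
\[
1-D=|\mathcal V|-\tfrac12(|\mathcal B|+|\mathcal L|)-\tfrac12\textstyle\sum_f(\ell_f-2).
\]
Group together the terms with the same repeated positions, matching, $\mathcal B$ and $\mathcal L$. For a forest $\mathcal F$, B1 shows that the sum of $\prod_{e\in\mathcal F}c_e^2$ over all labellings is $M^{|\mathcal V|-|\mathcal F|}$. Split $\mathcal B$ into two forests and apply the Cauchy--Schwarz inequality. Use B3 on $\mathcal L$, and $c_e\le1$ on the remaining steps. The sum of \eqref{term} over a group is then at most
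\begin{equation}\label{group}
n_0^{2|\mathcal L|}N^{1-D}.
\end{equation}

\emph{Step 3: a formula for $D$.} Fix a nonzero term, and let $\mathcal P$ attain the rank of its set of short steps. Call a step \emph{crossing} if it joins different parts. Let $e_f$ be the number of crossing steps in face $f$. Let $n_{\rm L}$ be the number of long steps that are not crossing.

Contract the parts and keep only the crossing steps. The crossing steps of a face form an element of the cycle space, over $\mathbb F_2$, of this connected graph. In particular $e_f\ne1$. These elements are disjoint, so their span $\mathcal C$ has codimension
\[
\gamma=\sum_{f:\,e_f>0}(e_f-1)-|\mathcal P|+1\ge0 .
\]
The number $|\mathcal B|+|\mathcal L|$ is the rank of the short steps plus the number of long steps. Substitution gives
\begin{equation}\label{D}
2D=2\gamma+n_{\rm L}+\sum_f\big(\ell_f-\max(e_f,2)\big).
\end{equation}
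Every term on the right is nonnegative. Repeating the computation with all steps declared short shows that $D-|\mathcal L|/2\ge0$. Equivalently,
\begin{equation}\label{L}
|\mathcal L|\le2D,\qquad |\mathcal B|\ge2|\mathcal V|-2-\textstyle\sum_f(\ell_f-2).
\end{equation}

\emph{Step 4: counting groups.} Let $d_S$ be the number of times that the tours enter the part $S$. Since $\sum_Sd_S=\sum_fe_f$,
\begin{equation}\label{euler}
\sum_{f:\,e_f>0}(e_f-2)+\sum_S(d_S-2)=2\gamma-2 .
\end{equation}
A part without special positions consists of $d_S$ intervals of positions. Each interval lies inside one walk and has distinct labels. Every end in it must be matched in another interval, so $d_S\ge2$. It follows that
\[
\sum_f(e_f-2)^++\sum_S(d_S-2)^+\le2\gamma+14 .
\]
By \eqref{D}, $\sum_f(\ell_f-2)\le C(D+1)$.

Let $n_x$ be the number of positions in the vertex $x$, and put
\[
\chi=\sum_f(\ell_f-2)+\sum_x(n_x-2)^+ .
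\]
For two walks, $n_x\le4$ always, and $n_x\le2$ unless $x$ contains a special position. Hence $\chi\le C(D+1)$.

For four good walks, a vertex with $n_x\ge3$ lies in a part that has $d_S\ge3$ or contains a special position. These parts consist of $O(D+1)$ intervals in total. Cut the intervals at the junctions and at the $n_{\rm L}$ long steps. This leaves $O(D+1)$ runs of short steps, each with at most $\ell_0$ positions. Hence $\chi\le C\ell_0(D+1)$.

Call an end \emph{regular} if its face has two steps and its vertex consists of two nonspecial positions. Only $O(\chi+1)$ ends are irregular, and each tour contains one. Along a tour, consecutive ends share either a step or a position. If an end is regular, its partner is related in the same way to the partner of the preceding end, and is therefore determined by it. So the irregular ends and their partners determine the matching.

Finally, $|\mathcal E|=\sum_xn_x$ and \eqref{L} give $|\mathcal E\setminus\mathcal B|\le\chi+2$. There are thus at most $n_0^{C(\chi+1)}$ groups with a given $\chi$. Note that $n_0^{\ell_0}=N^{o(1)}$. By \eqref{group} and \eqref{L}, for fixed $D_0$ the terms with $D\ge D_0$ contribute at most
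\begin{equation}\label{total}
n_0^CN^{1-D_0}\quad\text{for two walks},\qquad N^{1-D_0+o(1)}\quad\text{for four good walks}.
\end{equation}
Taking $D_0=0$ proves (d) and the first bound in (c).

\emph{Step 5: lassos.} Every step of a loop has an end at an interior position of the loop. The label of that position occurs only once in the lasso, so this end is matched into another walk. Hence no face consists only of steps of one loop.

Let $Z_a$ be the set of crossing steps in the loop of the $a$th lasso. It belongs to the cycle space. We claim that each $a$ with $Z_a\in\mathcal C$ adds at least $1$ to $2D-2\gamma$ in \eqref{D}. If $Z_a$ is empty, a long step of the loop is counted in $n_{\rm L}$. Otherwise, some face with $e_f>0$ has all its crossing steps in $Z_a$. This face has a step outside the loop, so $\ell_f>e_f$. Different loops give different steps or faces, which proves the claim.

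For two lassos we get $D\ge1$, since either $\gamma\ge1$ or both $Z_a$ lie in $\mathcal C$. For four lassos, suppose that $D\le1$. The claim rules out $\gamma=0$. So $\gamma=1$ and no $Z_a$ lies in $\mathcal C$. The disjoint unions $Z_1\cup Z_2$ and $Z_1\cup Z_3$ then lie in $\mathcal C$. But $\mathcal C$ is spanned by disjoint sets, so it is closed under intersection. This gives $Z_1\in\mathcal C$, a contradiction. Hence $D\ge3/2$, and \eqref{total} completes (c).

\emph{Step 6: bad walks.} Refine the groups by the location of a run of $\ell_0$ short steps in the first walk. At least $\ell_0-\chi-2$ of these steps lie in $\mathcal B$. By B2, each of them improves \eqref{group} by a factor $\sqrt\vartheta$. The first bound in \eqref{total} becomes $n_0^C\vartheta^{\ell_0/2}N^{1-D_0}$. Since $\log n_0=o(\ell_0)$, taking $D_0=0$ and $D_0=1$ proves (b).

\emph{Step 7: the main term.} Consider two paths with $D=0$. Then $\gamma=0$ and $\ell_f=\max(e_f,2)$. If $|\mathcal P|>1$, every $d_S$ is positive and at most two of them equal $1$, so \eqref{euler} gives $e_f\le2$. If $|\mathcal P|=1$, all $e_f$ are zero. In both cases every face has two steps.

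The label of the initial junction occurs nowhere else, so its two ends are matched. By induction along the paths, the two paths coincide and are matched step by step. This matching contributes the sum of $\prod_ec_e^2$ over paths.

The same sum over all walks equals $M$. A walk that is not a path contains a closed subwalk, and hence a long step inside that subwalk. There are at most $n^3$ choices for their positions. Deleting the long step leaves a connected graph, so these walks contribute at most $n^3Mn_0^4/N$. All other matchings have $D\ge1/2$, and \eqref{total} proves (a).
\end{proof}

\section{Proof of Proposition \ref{res}}

Standard Gaussian bounds \cite{DS} give, with high probability,
\begin{equation}\label{gauss}
cI\preceq G\preceq5I,\qquad \max_i|G_{ii}-1|\le N^{-1/2}\log N .
\end{equation}

\emph{Step 1: the kernel satisfies B1--B3.} Put $B_0(\zeta)=(1-e^{-\zeta})(K(\zeta)-b(\zeta)I)$. By \eqref{gap}, it is holomorphic on the strip $-c_0/8\le\re\zeta\le s_0+1$. By \eqref{lag}, all its rows and columns have the same norm $\sqrt N\varrho(\zeta)$, and A3 gives $\varrho\le C$. The term $m=1$ in \eqref{lag} shows that long steps contribute at least $cN$ to each squared norm; the removed diagonal entry is $O(1)$. In particular $\varrho\ge c$.

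By A2 and the Cauchy--Schwarz inequality, $|f(A)_{kl}|\le P^{-1}\sum_m|f(\kappa_m)|$. So \eqref{Kij} and \eqref{gap} bound the long entries of $B_0$ by $Cn_0$. Thus $B(\zeta)=B_0(\zeta)/\varrho(\zeta)$ satisfies B1--B3.

\emph{Step 2: uniform bounds.} Form $V_n$, $\Xi_n$ and $W_n$ from $B(\zeta)$. After multiplication by $\varrho^n$, they and their good and bad parts are holomorphic in $\zeta$. Their norms are $2\pi\mathrm i$-periodic, because this shift conjugates $B$ by a diagonal unitary matrix.

Cauchy's estimate for a row of $B_0$ shows that $\varrho$ is $C$-Lipschitz near the strip $0\le\re\zeta\le s_0$. So $\varrho^n$ varies by a bounded factor on discs of radius $c/n$. Apply the sub-mean value inequality on these discs. The upper bounds in Lemma~\ref{mom}(a)--(c) then hold with a supremum over this strip inside the expectation, at the cost of a factor $Cn^2$.

Since $\E\tilde U\tilde U^T=I/N$, every fixed $V$ satisfies $\|V\|^2\le N\,\E\|\tilde U^TV\|^2$. Markov's inequality now shows that, with high probability, for all $1\le n\le n_0$ and $0\le\re\zeta\le s_0$,
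\begin{equation}\label{unif}
\|W_n\|_F\le n^2\sqrt{M\log N},\qquad \|V_{n_0}\|\le N^2,\qquad
\|U^T\Xi_n\|+\frac{\|\Xi_n\|+\|W_n\|}{\sqrt N}\le e^{-c\ell_0}.
\end{equation}

\emph{Step 3: the approximate inverse.} Assume \eqref{range}, and take $g$, $H$, $\psi$ and $\beta$ from Lemma~\ref{cpa}. Then $H=\eta B$, where $B=B(\zeta+g)$, $|\eta|^2=\beta$ and $0<\re(\zeta+g)\le s_0$.

Set $V_0=0$ and $W_0=I$. Adding a step at the beginning of a path gives a path, a lasso, or a walk of weight zero. Therefore
\[
B(UW_n-V_n/N)=V_{n+1}+\Xi_{n+1}\qquad(n\ge0).
\]
Define
\[
V=\sum_{n<n_0}(-\eta)^nV_n,\qquad W=I+U^TV,\qquad Z=(-\eta)^{n_0}V_{n_0}+\sum_{n=1}^{n_0}(-\eta)^n\Xi_n .
\]
Summing the recursion gives $HUW=-(I-H/N)V-Z$. Multiply on the left by $U^T(I-H/N)^{-1}=U^T(I+\hat H/N)$. We obtain the exact identity
\begin{equation}\label{param}
(I+G\circ\hat H)W=I-U^TZ-N^{-1}U^T\hat HZ .
\end{equation}

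Since $\|H\|\le\|H\|_F\le N\sqrt\alpha$, the rows of $\hat H$ have norm at most $C\sqrt N$. Schur's inequality for entrywise products gives
\[
\|U^T\hat H\|^2=\|G\circ(\hat H\hat H^*)\|\le\|G\|\max_i(\hat H\hat H^*)_{ii}\le CN .
\]
Also $|\eta|^{n_0}\le\exp(-c\sqrt{n_0})$, which is smaller than any power of $1/N$. By \eqref{unif}, the right side of \eqref{param} is $I+o(1)$ in operator norm.

Next, $\|W\|\le1+n_0\sqrt Ne^{-c\ell_0}$. So \eqref{match} and \eqref{gauss} give $\psi XW=I+o(1)$. Hence $X$ is invertible and, uniformly over \eqref{range},
\begin{equation}\label{inv}
\|X^{-1}\|_F=(1+o(1))\,|\psi|\,\|W\|_F .
\end{equation}
Part (a) follows from \eqref{unif}, because $\sum_n(n+1)^2\beta^{n/2}\le C\tau^{-3}$.

\emph{Step 4: the lower bound.} In (b) we have $1-C\tau_0\le\beta\le1$ and $|\psi|\ge c$. If $n\ne n'$, then $\E\Tr(W_nW_{n'}^*)=0$. Indeed, $W_n$ has zero diagonal for $n\ge1$. Moreover, of two paths with the same endpoints and different lengths, the longer has an interior label that the shorter lacks, and the corresponding $E_i$ has mean zero. Lemma~\ref{mom}(a) therefore gives
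\[
\E\|W\|_F^2=(1+o(1))M\sum_{n<n_0}\beta^n\ge cM/\tau_0 .
\]
By Lemma~\ref{mom}(b), $\E\|W^{\rm b}\|_F^2=o(M)$. By Lemma~\ref{mom}(d), $\|W^{\rm g}\|_F^2$ has standard deviation at most $N^{1/2+o(1)}$. So $\|W\|_F^2\ge cM/\tau_0$ with high probability, and \eqref{inv} proves (b). \qed

\section{Proof of Theorem \ref{main}}

We first need a crude bound that holds for stable and unstable step sizes alike. As in \cite{Kane}, a logarithmic derivative is controlled by the distance to the roots of a polynomial. In this appendix, constants may also depend on a fixed $\varepsilon>0$.

\begin{lemma}\label{crude}
Let $\nu_0\in[\varepsilon,s_0]$ and $\omega\in[c,C]$ be deterministic, and put $R=X^{-1}$. With high probability,
\[
\int_0^{2\pi}\log^+|R_{ij}(\nu_0+\mathrm i\varphi)|\,d\varphi\le\log^2N\qquad\text{for all }i,j .
\]
\end{lemma}

\begin{proof}
Fix $\zeta$ with $\re\zeta=\nu_0$. As a function of one entry $G_{ij}=G_{ji}$, $\det X$ is a polynomial of degree at most two. Almost surely it is not the zero polynomial, because $G$ has a density and $\det X=1$ at $G=0$. Let $\Delta(\zeta)$ be the least distance, over all $i\le j$, from $G_{ij}$ to a complex root of this polynomial.

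The density of $G$ is proportional to $(\det G)^{(N-M-1)/2}e^{-N\Tr G/2}$. Given the other entries, $G_{ii}$ is therefore a shifted $\chi^2_{N-M+1}/N$ variable, with density at most $N$. Likewise, an off-diagonal entry has a symmetric beta law on an interval, with density at most $CN$ divided by the length of the interval. This length depends only on the other entries, and is at least $2\lambda_{\min}(G)$.

Hence the probability that \eqref{gauss} holds and $\Delta(\zeta)<t$ is at most $CN^3t$. By Fubini's theorem and Markov's inequality, $\int\log^+(1/\Delta)\,d\varphi\le\frac12\log^2N$ with high probability.

Adding $t$ to $G_{ii}$ multiplies $\det X$ by $1+t\omega K_{ii}R_{ii}$. So $|\omega K_{ii}R_{ii}|\le1/\Delta$. For $i\ne j$, adding $t$ to $G_{ij}$ and $G_{ji}$ multiplies $\det X$ by
\[
(1+t\omega K_{ji}R_{ij})(1+t\omega K_{ij}R_{ji})-t^2\omega^2K_{ij}K_{ji}R_{ii}R_{jj}.
\]
The coefficients of $t$ and $t^2$ have moduli at most $2/\Delta$ and $1/\Delta^2$. This bounds the sum and the product of $K_{ji}R_{ij}$ and $K_{ij}R_{ji}$, and hence each of them. All entries of $K$ are at most $CN$ in modulus, so
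\[
\log^+|R_{ij}|\le C\log N+\log^+\frac1\Delta+\log^+\frac1{|K_{ji}|}+\log^+\frac1{|K_{ii}|}.
\]

It remains to integrate the last two terms. As a function of $e^{-\zeta}$, $\log|K_{ij}|$ is subharmonic and at most $C\log N$ on the disc $|e^{-\zeta}|\le e^{-\nu_0}$. At the real point $\zeta=\nu_0+1$, expand \eqref{Kij} in powers of $A$. All terms are nonnegative, and by \eqref{gap} the entries of $A^n$ exceed $1/(2P)$ once $n\ge CL\log N$. Thus $K_{ij}(\nu_0+1)\ge N^{-C}$. The Poisson inequality now gives $\int\log^+(1/|K_{ij}|)\,d\varphi\le C\log N$.
\end{proof}

\emph{Stability.} Work on the event of Proposition~\ref{res}(a), and let $s\in[s_*,s_0]$. The roots of $\det(zI-\Gamma)/(z-1)^{N-M}$ depend continuously on $\omega$. By Propositions~\ref{det} and \ref{res}(a), none lies on the circle $|z|=e^{\nu(s)}$ when $0<\omega\le(1-\tau_0)\bar\omega(s)$. For small $\omega$, each $\Gamma_t$ has norm at most one, so no root lies outside that circle. Consequently
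\begin{equation}\label{upper}
\text{all these roots satisfy }|z|<e^{\nu(s)}\quad\text{whenever }0<\omega\le(1-\tau_0)\bar\omega(s).
\end{equation}
Since $\nu(s_*)=0$ and $\mu_*=\alpha P\bar\omega(s_*)$, we get $\mu_{\max}\ge(1-\tau_0)\mu_*$.

\emph{Instability.} Let $s\le s_0-1$ be deterministic with $\nu=\nu(s)\ge4\varepsilon$, and let $\omega=(1-\tau_0)\bar\omega(s)$. We claim that, with high probability,
\begin{equation}\label{lower}
|\lambda_1|\ge e^{\nu-3\varepsilon}.
\end{equation}
Work on the events of Proposition~\ref{res} and of Lemma~\ref{crude} with $\nu_0=\nu-2\varepsilon$, and suppose that \eqref{lower} fails. Then $R=X^{-1}$ is holomorphic for $\re\zeta>\nu-3\varepsilon$ and tends to $I$ as $\re\zeta\to\infty$. Each $\log|R_{ij}|$ is a subharmonic function of $e^{-\zeta}$. Put
\[
\Lambda(x)=\sup_{\re\zeta=x}\log\big(\|R(\zeta)\|_F/\sqrt M\big).
\]
By the three lines theorem, $\Lambda$ is convex for $x>\nu-3\varepsilon$.

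Lemma~\ref{crude} and the Poisson inequality give $\Lambda(\nu-\varepsilon)\le C\log^2N$. Next let $s'=s+(\log N)^{-2}$. By Lemma~\ref{scalar}, $\omega\le(1-c(\log N)^{-2})\bar\omega(s')$ and $0<\nu(s')-\nu\le C(\log N)^{-2}$. Proposition~\ref{res}(a) gives $\Lambda(\nu(s'))\le C\log\log N$. Convexity yields
\[
\Lambda(\nu)\le C+C\log\log N .
\]
But Proposition~\ref{res}(b) gives $\Lambda(\nu)\ge\frac14(\log N)^{1/4}-C$. This contradiction proves \eqref{lower}.

For (a), take $s=s_*+\varepsilon'$ with $\varepsilon'>0$ fixed and small, and then choose $\varepsilon$ small. By \eqref{lower}, $|\lambda_1|>1$. There are also $N-M$ eigenvalues equal to $1$, so this step size is not stable. Hence $\mu_{\max}\le\alpha P\bar\omega(s_*+\varepsilon')$ with high probability. Lemma~\ref{scalar} completes (a), as $\varepsilon'$ is arbitrary.

For (b), choose $s_0$ large enough, and define $s''$ by $(1-\tau_0)\bar\omega(s'')=\bar\omega(s)$. By Lemma~\ref{scalar}, $\nu(s'')=\nu(s)+O(\tau_0)$ and $\nu(s)\ge c(s-s_*)$. Apply \eqref{upper} and \eqref{lower} at $s''$, with $\varepsilon$ arbitrarily small. \qed

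\section{Proofs of Corollary \ref{tanh} and Proposition \ref{flow}}

\begin{proof}[Proof of Corollary \ref{tanh}]
Here $a=\min_{m\ge2}a_m\to\infty$, and \eqref{gap} gives $\sum_{m\ge2}e^{-a_m}\le Ce^{-a/2}\to0$. Also $T/L\to v/\alpha$. Hence, locally uniformly in $s$,
\[
\Phi(s)\to\frac1{1+e^s},\qquad \Psi(s)\to\frac{\tanh(s/2)}{2s}+\frac v\alpha .
\]
It follows that $s_*\to\alpha h$ and $1/\bar\omega(s_*)=\Phi(s_*)+s_*\Psi(s_*)\to\frac12+vh$. Theorem~\ref{main}(a) gives the first claim.

The left side of \eqref{ind} tends to $\omega/2+v\omega^2$, uniformly for bounded $\omega$. So $\mu_{\rm ind}/(\alpha P)$ tends to the positive root $\omega_1$ of $v\omega_1^2+\omega_1/2=1$, which satisfies
\[
\frac1{\omega_1}=\frac12+v\omega_1=\frac14+\sqrt{\frac1{16}+v}\ \ge\ \frac45\Big(\frac12+\sqrt v\Big).
\]
The last step is the Cauchy--Schwarz inequality, with equality at $v=1/9$. The ratio $\mu_{\max}/\mu_{\rm ind}$ tends to $(\frac12+v\omega_1)/(\frac12+vh)$. For $v>0$ we have $\omega_1<h<v^{-1/2}$, so this limit lies in $(4/5,1)$.

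For $v=1/9$, the limit tends to $4/5$ as $\alpha\to0$. Every $v>0$ occurs. For instance, $A=\frac12I+\frac1{2P}\mathbf 1\mathbf 1^T$ has $T=(P-1)/3$, and one may take $P\sim\sqrt{3vN}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{flow}]
Subtract $\Theta^\dagger\by$ from every estimate. This removes the measurements from the linear part of \eqref{alg}. The space $\mathcal N=\mathbf 1\otimes\ker\Theta$ is fixed by each $\Gamma_t$ and by its transpose. So $\mathcal N^\perp$ is invariant, and on it $\Gamma$ has spectral radius less than one. As $\bz_\delta$ is bounded, the component in $\mathcal N^\perp$ at iteration $n$ is $O(\rho^n+\xi)$ for some $\rho<1$.

The component in $\mathcal N$ is $\mathbf 1\otimes\boldsymbol p(n)$, where $\boldsymbol p$ starts from zero and
\[
\boldsymbol p(n+1)=\boldsymbol p(n)+\frac{\mu\xi}P\,\Pi\sum_k\bz_\delta(\bw_k(n)).
\]
On the time scale $t=\mu\xi n$, the interpolated paths are uniformly Lipschitz. We have $-\bz_\delta\in\partial J$, and $\partial J$ is bounded and has convex values and a closed graph. By the convergence theorem for differential inclusions \cite[Section 1.4]{Aubin}, every limit point of $\Theta^\dagger\by+\boldsymbol p$ solves the stated inclusion. Since $J+\frac{\delta^2}2\|\cdot\|^2$ is convex and two solutions differ by a vector in $\ker\Theta$, Gr\"onwall's inequality gives uniqueness. Hence the whole family converges.
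\end{proof}

\end{document}
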